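# A Short Potential Proof of the MERIT Cost Bound for Independent Cascades with Fresh Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) asks for the cheapest way to activate $\eta$ users when seeds are bought in rounds. The main theorem on the `MERIT` algorithm bounds its expected cost by $(2\ln\eta)/\alpha$ times that of an optimal policy with the same cost per round, plus $b+1$. Here $b$ is the batch size and $\alpha$ is the accuracy of one round. We give a short proof that uses one concave potential and imports only Chernoff's inequality. It also improves the factor $2$ to $1+1/b$.

The proof is for the independent cascade model. As in the original argument, each round's samples are taken to be independent draws from the residual graph, and no round of the benchmark is priced below a round of `MERIT`. We show that the bound is false under the linear threshold model with `MERIT`'s unchanged residual weights, and false against an unrestricted benchmark. We do not prove it for `MERIT`'s sample-reuse kernel, which violates the sampling assumption.

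## 1 INTRODUCTION

An advertiser who needs to reach $\eta$ users of a social network can pay a few of them, watch the resulting cascade, and repeat until the target is met. Minimizing the expected payment is the AMCSS problem. The `MERIT` framework [1] buys $b$ seeds per round, chosen greedily from reverse samples. Its main guarantee [1, Theorem 3.1] is

$$
\mathbb E[c(\texttt{MERIT})]\le \frac{2\ln\eta}{\alpha}\,\mathbb E[c(\pi^o)]+b+1,
\qquad \alpha=(1-\epsilon)(1-1/e)\rho_b, \tag{1}
$$

where $\rho_b=1-(1-1/b)^b$ and $\pi^o$ is optimal among policies whose rounds cost the same as those of `MERIT`.

The known routes to such bounds are indirect. The proof in [1], modeled on [4], passes to a budgeted maximization problem and randomizes the last batch. It then invokes adaptive submodularity [13] and a maximization theorem of [6], and converts expected influence into a probability of termination. The analysis in [2] compares non-completion probabilities in continuous time and has leading constant $4$.

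The difficulty is that the benchmark's expected cost changes as cascades are observed, and this change is correlated with the algorithm's progress. We avoid the correlation with the potential

$$
P(m,r)=\min_{\ell\ge0}\,\bigl(\ell m+e^{-\ell}r\bigr),
$$

where $r$ is the remaining target and $m$ is the benchmark's conditional expected cost, scaled and capped at $r$. For fixed $\ell$ the expression is linear, so only the separate expectations of $m$ and $r$ matter. One inequality then shows that the expected drop in $P$ pays for the round.

Our contributions are the following.

- We prove (1) with $1+1/b$ in place of $2$, for independent cascades, fresh samples (Assumption 2.2) and the benchmark of Definition 2.1. Costs in $(0,1]$ and batch sizes are arbitrary. The estimator and the stopping rule are analyzed in full, and no lemma of [1] is used.
- We refute two wider readings of (1): the linear threshold model with unchanged residual weights, and an unrestricted benchmark.

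One part of the claim in [1] remains unproved. Its analysis treats reused samples as fresh, but its update kernel does not make them so (Example 5.3). Our theorem covers `MERIT` with regenerated samples, and hence the variant PASTI, for which [1] states the same bound. It does not cover that kernel.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ nodes, edge probabilities $p(e)$ and node costs $c(v)\in(0,1]$. Write $c(S)=\sum_{v\in S}c(v)$. Fix integers $1\le\eta\le n$ and $b\ge1$, and an error $\epsilon\in(0,1)$.

### 2.1 The Influence Diffusion Model

In the *independent cascade* (IC) model, a *realization* makes each edge $e$ live independently with probability $p(e)$. Seeds activate every node that they reach along live edges.

In the *linear threshold* (LT) model, each node draws a uniform threshold in $[0,1]$ once. It becomes active when the weight $p$ from its active in-neighbors reaches that threshold. The active set has the same law as reachability when each node keeps at most one incoming edge, keeping $e$ with probability $p(e)$ [10]. We need LT only for Proposition 5.1.

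### 2.2 Problem Definition

A *policy* $\pi$ seeds batches $T_1,T_2,\dots$. Each choice may depend on private coins and on the states of edges leaving nodes that the policy has activated. The policy is *feasible* if it always activates at least $\eta$ nodes.

The equal-cost benchmark is not formally defined in [1]. The proof there compares a batch of `MERIT` with any batch of $\pi^o$ as sets of equal cost. The following definition includes that case.

**Definition 2.1 (Benchmark).** Let $B$ bound the cost of every batch that `MERIT` can return; $B=b$ always qualifies. The *charge* of a batch is $\bar c(T)=\max\{c(T),B\}$, and $\bar c(\pi)=\sum_j\bar c(T_j)$.

If no batch of $\pi$ is cheaper than a batch of `MERIT`, we can choose $B$ so that $\bar c(\pi)=c(\pi)$. With unit costs this covers the best policy with batches of size $b$, which for $b=1$ is the unrestricted optimum.

Before round $i$ of `MERIT`, let $G_i$ be the graph induced by the $n_i$ inactive nodes, and let $\eta_i=\max\{0,\eta-(n-n_i)\}$. Write $\mathbb E_i$ for expectation given the *past*, meaning the earlier samples and the states of edges leaving active nodes. For $T\subseteq V$, let $I_i(T)$ be the spread of its inactive nodes in a new realization of $G_i$, and put

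$$\Delta_i(T)=\mathbb E_i[\min\{I_i(T),\eta_i\}].$$

### 2.3 Existing Solutions

`MERIT` builds on the *multi-root reverse reachable sets* (mRR-sets) of Tang et al. [13]. To draw one, round $n_i/\eta_i$ randomly up or down to an integer $k$ with mean $n_i/\eta_i$. Choose $k$ distinct uniform roots, and collect the nodes that reach a root in a new realization of $G_i$. Let $q(T)$ be the probability that $T$ meets this set. In a pool of $\theta$ samples, let $\Lambda(T)$ count those that $T$ meets.

Round $i$ uses $\delta=1/n_i$ and $\hat\epsilon=(\epsilon-\delta)(1-\delta)$. If this is not positive we take $\hat\epsilon=\epsilon$; the theorem needs only $0<\hat\epsilon\le\epsilon$. The other parameters are

$$
u=\ln\frac6\delta,\qquad w=\frac{u+\ln\binom{n_i}{b}}{\rho_b},\qquad
\theta_0=2(\sqrt u+\sqrt w)^2,\qquad \theta_{\max}=\frac{n_i\theta_0}{\hat\epsilon^2b},
$$

$$
H=\Bigl\lceil\log_2\frac{\theta_{\max}}{\theta_0}\Bigr\rceil+1,\qquad
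a_2=\ln\frac{3H}\delta,\qquad a_1=a_2+\ln\binom{n_i}{b}.
$$

The square in $\theta_0$ is missing from the pseudocode of [1], and we restore it following [13]. The confidence bounds of [1], expanded, are

$$
L_a(x)=x+\tfrac{2a}3-\sqrt{2ax+\tfrac{4a^2}9},\qquad U_a(x)=x+a+\sqrt{2ax+a^2}.
$$

The pool starts at size $\lceil\theta_0\rceil$, or at a larger size inherited from the previous round. A *trial* builds a set $S$ of $b$ distinct nodes, each maximizing marginal coverage per unit cost. The round returns $S_i=S$ if

$$
L_{a_1}(\Lambda(S))>(1-\hat\epsilon)\rho_b\,U_{a_2}(\Lambda(S)/\rho_b) \tag{2}
$$

or if $\theta\ge\theta_{\max}$. Otherwise the pool doubles, so there are at most $H$ trials. If fewer than $b$ nodes remain, all are seeded.

**Assumption 2.2 (Fresh samples).** Given the past, the samples of round $i$ are independent mRR-sets of $G_i$, and are independent of the true realization.

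The proof in [1] relies on this when it applies its concentration bounds. It holds whenever the pool is regenerated in each round.

## 3 THE POTENTIAL ANALYSIS

**Theorem 3.1.** *Under the IC model and Assumption 2.2, every feasible policy $\pi$ satisfies*

$$
\mathbb E[c(\texttt{MERIT})]\le\frac{(1+1/b)\ln\eta}{(1-\epsilon)(1-1/e)\rho_b}\,\mathbb E[\bar c(\pi)]+b+1 .
$$

*In particular, (1) holds if no batch of $\pi^o$ is cheaper than a batch of `MERIT`.*

For the analysis, run $\pi$ separately from the start on the same realization as `MERIT`. We may assume that its expected charge is finite. Then

$$M_i=\mathbb E_i[\bar c(\pi)]$$

is a positive martingale. We need three facts about a round with $\eta_i>0$, all conditional on the past.

**Lemma 3.2 (Estimator).** *For every $T$, we have $(1-1/e)\Delta_i(T)\le\eta_i\,q(T)\le\Delta_i(T)$.*

**Lemma 3.3 (A good batch exists).** *Under the IC model, some batch $T$ that $\pi$ can select has $\Delta_i(T)/\bar c(T)\ge\eta_i/M_i$.*

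**Lemma 3.4 (`MERIT` competes with it).** *Under Assumption 2.2, if $n_i\ge b$ and $T$ is fixed, then with probability at least $1-1/n_i$,*

$$
q(S_i)\ge(1-\epsilon)\rho_b\,\frac{c(S_i)}{\bar c(T)}\,q(T). \tag{3}
$$

Put $\kappa=(1+1/b)/\alpha$. The lemmas show that a unit of expected progress costs at most $\kappa M_i/\eta_i$. While $\eta_i\ge b$ it also costs at most $1$, because seeds activate themselves. The smaller of these two prices is exactly the minimizing $e^{-\ell}$ in $P(\min\{\kappa M_i,\eta_i\},\eta_i)$, which is why this potential pays for the round. Sections 8.1–8.5 contain the full proof.

**Remark 3.5.** Under IC with unit costs, consider the policy that always seeds one node maximizing $\Delta_i$ exactly. By Lemma 3.3, the argument of Section 8.5 applies with $\kappa=b=B=1$ and no omitted round. The expected cost is therefore at most $P(\mathrm{OPT},\eta)=\mathrm{OPT}\,(1+\ln(\eta/\mathrm{OPT}))$, where $\mathrm{OPT}$ is the unrestricted optimum.

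## 4 RELATED WORK

**Adaptive Submodular Cover.** Golovin and Krause [6] introduced the framework. Their logarithmic cover bound had a flawed proof [12], and the revised squared-logarithmic bound is false in general [8]. Esfandiari et al. [4] obtained a logarithmic bound that also depends on the number of items. Al-Thani et al. [2] proved the ratio $4(1+\ln Q)$ for integer utilities with goal $Q$. These two are the closest earlier analyses. The sharp bound of [9] requires independent items, which cascades are not. Batch-constrained benchmarks appear in [3].

**Reverse Sampling.** Our three lemmas use known ideas. Lemma 3.2 is Theorem 3.3 of [13], reproved here. Lemma 3.3 is the diminishing-returns comparison of [6], conditioned on the greedy history as in [2, Lemma 2.6]. Lemma 3.4 follows [1, 13] in combining the greedy recurrence of [11], the certificate of [14] and the error split of [15]. Unlike [1], we fix the comparison set before sampling, so it does not depend on the random cost $c(S_i)$.

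**Logarithmic Potentials.** For $0<m\le r$ we have $P(m,r)=m(1+\ln(r/m))$. This is the classical greedy bound for unweighted set cover with $r$ elements and optimum $m$, and its concavity is the log-sum inequality. A related logarithmic term appears in the potential of [7]. Bounding the end of the run by a trivial cost estimate is already in [4, 1]. The step we have not found elsewhere is to evaluate $P$ at the benchmark's capped cost martingale.

## 5 LIMITS OF THE GUARANTEE

This section explains the hypotheses of Theorem 3.1 and is not used in its proof. Both propositions take $\epsilon=1/2$ and fresh samples.

Adaptive submodularity is known to fail under LT [5]. For `MERIT`, which deletes active nodes and keeps the remaining weights, the bound itself fails.

**Proposition 5.1.** *There are LT instances with unit costs, $b=1$ and $\eta\to\infty$ on which two seeds always suffice, but `MERIT` has expected cost $\Omega(\sqrt\eta)$.*

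The benchmark also has to be restricted.

**Proposition 5.2.** *There are IC instances with $b=2$ and $\eta\to\infty$ on which one batch $T$ with $c(T)\ln\eta\to0$ always reaches the target. With probability $1-o(1)$, `MERIT` pays exactly $c(T)$ in its first round and at least $4$ in total.*

For this one-round benchmark the right side of (1) tends to $3$. So (1) fails against the unrestricted optimum, and even against a policy whose only round costs what `MERIT`'s first round almost always costs.

**Example 5.3 (Reuse).** The update kernel of [1] keeps samples that contain no newly active node and redraws the others from their surviving roots. Take the path $v_1\to v_2\to v_3$ with probabilities $1/2$ and $\eta=3$, and delete $v_1$. After the update, a sample rooted at $v_3$ contains $v_2$ with probability $\frac14+\frac14\cdot\frac12=\frac38$. For a fresh sample with that root the probability is $\frac12$. The kernel is thus biased even for a fixed deletion. This does not by itself refute (1) for the kernel.

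## 6 CONCLUSION

For independent cascades, fresh samples and the equal-cost benchmark, the `MERIT` bound follows from a single telescoping potential, with a better constant when $b>1$. Whether it survives the reuse of samples across rounds remains open.

## 7 NOTATIONS

| Notation | Description |
|---|---|
| $G_i,\ n_i,\ \eta_i$ | residual graph, its size, and the remaining target |
| $\Delta_i(T)$ | expected spread of $T$ in $G_i$, truncated at $\eta_i$ |
| $q(T),\ \Lambda(T)$ | probability of meeting a sample, and number of samples met |
| $\bar c(T)$ | the charge $\max\{c(T),B\}$ |
| $M_i$ | expected charge of $\pi$ given `MERIT`'s past |
| $\kappa$ | $(1+1/b)/\alpha$ |

## 8 MISSING PROOFS

### 8.1 Concentration Inequalities

For a binomial variable $X$ with mean $\mu>0$ and any $s\ge0$, the Chernoff bounds state that

$$
\Pr[X\le\mu-s]\le e^{-s^2/(2\mu)},\qquad \Pr[X\ge\mu+s]\le e^{-s^2/(2\mu+2s/3)}.
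$$

We use two consequences.

- **(C1)** For $a>0$, each of the events $\mu>U_a(X)$ and $\mu<L_a(X)$ has probability at most $e^{-a}$. Indeed, squaring shows that the first forces $s=\mu-X>0$ with $s^2>2a\mu$. The second forces $s=X-\mu>0$ with $s^2>a(2\mu+2s/3)$.
- **(C2)** For $0<t<1$, each of the events $X<(1-t)\mu$ and $\mu<(1-t)X$ has probability at most $e^{-t^2\mu/2}$. Take $s=t\mu$ and $s=t\mu/(1-t)$, respectively.

### 8.2 Proof of Lemma 3.2

Fix the sample's realization, and suppose that $T$ reaches $x$ nodes in it. By the union bound, one of them is a root with probability at most $\min\{1,x/\eta_i\}$.

Write $y=x/n_i$ and $n_i/\eta_i=k_0+f$, with $k_0$ an integer and $0\le f<1$. The probability that none is a root is at most

$$\mathbb E[(1-y)^k]=(1-y)^{k_0}(1-fy)\le e^{-x/\eta_i}.$$

Finally, $1-e^{-x/\eta_i}\ge(1-1/e)\min\{1,x/\eta_i\}$. Average over the realization. ∎

### 8.3 Proof of Lemma 3.3

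Let $A$ be `MERIT`'s active set, and let $g_j$ count the nodes outside $A$ that $\pi$ newly activates in its $j$-th round. Feasibility gives $\sum_jg_j\ge\eta_i$, and hence $\sum_j\min\{g_j,\eta_i\}\ge\eta_i$.

Condition also on the history of $\pi$ up to its choice of $T_j$, and let $A'$ be its active set at that time. The two histories depend only on coins and on edges with tails in $A\cup A'$. All other edges therefore keep their independent laws.

No live edge leaves $A$ or $A'$, so $g_j$ is the spread of $T_j$ in $G-(A\cup A')$. This is a subgraph of $G_i$, so $\min\{g_j,\eta_i\}$ has conditional mean at most $\Delta_i(T_j)$. Summing over $j$,

$$
\eta_i\le\mathbb E_i\sum_j\Delta_i(T_j)\le M_i\max_T\frac{\Delta_i(T)}{\bar c(T)},
$$

where $T$ ranges over the batches that $\pi$ can select. ∎

### 8.4 Proof of Lemma 3.4

Let $S=\{s_1,\dots,s_b\}$ be the returned batch, in order of selection. Put $D=\bar c(T)$ and $x=c(S)/D\in(0,1]$. Every sample has a uniform root, so every set of $b$ inactive nodes has $q\ge b/n_i$. We may therefore assume $q(T)\ge b/n_i$, since otherwise (3) is immediate.

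*The greedy step.* Let $d_j=\Lambda(T)-\Lambda(\{s_1,\dots,s_j\})$. If $d_{j-1}>0$, some node of $T$ has marginal coverage per unit cost at least $d_{j-1}/D$. Hence $d_j\le(1-c(s_j)/D)\,d_{j-1}$, and this also holds when $d_{j-1}\le0$. By the AM–GM inequality and concavity in $x$,

$$
\Lambda(S)\ge\bigl(1-(1-x/b)^b\bigr)\Lambda(T)\ge\rho_b\,x\,\Lambda(T). \tag{4}
$$

*Stopping by the test.* The possible pool sizes are fixed by the past. Apply (C1) at each of them, to $T$ with $a_2$ and to every $b$-set with $a_1$. The total failure probability is at most $2\delta/3$. Outside this event, (2) gives

$$
\theta q(S)\ge(1-\hat\epsilon)\rho_b\,U_{a_2}\bigl(\Lambda(S)/\rho_b\bigr)
\ge(1-\hat\epsilon)\rho_b\,x\,U_{a_2}(\Lambda(T))
\ge(1-\hat\epsilon)\rho_b\,x\,\theta q(T).
$$

The middle step uses (4) and the fact that $U_{a_2}$ is increasing, concave and nonnegative.

*Stopping at the cap.* At the first pool size $\theta\ge\theta_{\max}$, the counts of $T$ and of all $b$-sets have means at least $\theta_0/\hat\epsilon^2$. Split $\hat\epsilon=t_1+t_2$ in the ratio $\sqrt u:\sqrt w$. Apply (C2) to $T$ with $t_1$ and to every $b$-set with $t_2$. The failure probability is at most $e^{-u}+\binom{n_i}{b}e^{-w}\le\delta/3$. Outside this event, (4) gives

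$$
\theta q(S)\ge(1-t_2)\Lambda(S)\ge(1-t_2)(1-t_1)\rho_b\,x\,\theta q(T)\ge(1-\hat\epsilon)\rho_b\,x\,\theta q(T).
$$

Since $\hat\epsilon\le\epsilon$, inequality (3) fails with probability at most $\delta$. ∎

### 8.5 Proof of Theorem 3.1

Let $c_i=c(S_i)$ if $\eta_i\ge b$, and $c_i=0$ otherwise. A round with $0<\eta_i<b$ is the last, so $c(\texttt{MERIT})\le b+\sum_ic_i$.

Suppose $\eta_i\ge b$, and take $T$ from Lemma 3.3. By Lemma 3.2, $q(T)/\bar c(T)\ge(1-1/e)/M_i$. The right side of (3) never exceeds $1$, and $q(S_i)\ge b/n_i$. Lemmas 3.4 and 3.2 thus give

$$
\frac{\alpha\,\mathbb E_i[c_i]}{M_i}\le\mathbb E_i[q(S_i)]+\frac1{n_i}
\le\Bigl(1+\frac1b\Bigr)\frac{\mathbb E_i[\Delta_i(S_i)]}{\eta_i}
=\Bigl(1+\frac1b\Bigr)\frac{\mathbb E_i[\eta_i-\eta_{i+1}]}{\eta_i}.
$$

Also $c_i\le b\le\eta_i-\eta_{i+1}$. Put $m_i=\min\{\kappa M_i,\eta_i\}$. Whenever $\eta_i>0$, we have

$$
\mathbb E_i[c_i]\le\frac{m_i}{\eta_i}\,\mathbb E_i[\eta_i-\eta_{i+1}],
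\qquad \mathbb E_i[m_{i+1}]\le m_i. \tag{5}
$$

The second inequality holds because $M_i$ is a martingale and $\eta_i$ never increases.

Let $P_i=\min_{\ell\ge0}(\ell m_i+e^{-\ell}\eta_i)$. This is nonnegative, and it is zero after termination. If $\eta_i>0$, the minimum is attained at $e^{-\ell}=m_i/\eta_i$. Use this same $\ell$ to bound $P_{i+1}$, and apply (5):

$$
\mathbb E_i[P_{i+1}]\le\ell m_i+e^{-\ell}\,\mathbb E_i[\eta_{i+1}]
=P_i-\frac{m_i}{\eta_i}\,\mathbb E_i[\eta_i-\eta_{i+1}]\le P_i-\mathbb E_i[c_i].
$$

Summing over the at most $\eta$ rounds gives $\mathbb E\sum_ic_i\le P_1$. The choice $\ell=\ln\eta$ gives $P_1\le\kappa\,\mathbb E[\bar c(\pi)]\ln\eta+1$. ∎

### 8.6 Proof of Proposition 5.1

Let $h$ be large and $W=8h$. Layer $0$ consists of two sources, and layers $1,\dots,h$ have $W$ nodes each. Every node outside layer $0$ has edges from the whole previous layer, with equal weights summing to $1$. Add $h$ disjoint out-stars of $16W$ nodes each, with edge weights $1$. Set $\eta=hW+2$. The two sources together always reach the target.

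The proofs of Lemmas 3.2 and 3.4 apply unchanged to LT samples. So, except with probability $1/n_i\le1/(16hW)$, round $i$ picks a node whose $q$ is at least half the maximum. With probability $1-o(1)$ this holds throughout the first $h$ rounds. Initially a source has expected spread $\eta/2$, and any other node has expected spread at most $16W$. The first seed is therefore a source.

After a source is seeded, let $X_j$ be the active fraction of layer $j$. Then $X_0=1/2$, and given the earlier layers, $WX_j$ is binomial with parameters $W$ and $X_{j-1}$. Thus $(X_j)$ is a martingale with $\operatorname{Var}X_h\le h/(4W)=1/32$. By Doob's maximal inequality,

$$\Pr\bigl[\max_j|X_j-\tfrac12|\ge\tfrac14\bigr]\le16\operatorname{Var}X_h\le\tfrac12 .$$

Outside this event, $\eta_2\ge hW/4$, and each remaining layer node has residual in-weight at most $3/4$. Every remaining layer node, including the other source, then has

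$$\eta_iq\le\Delta_i\le1+W\sum_{t\ge1}(3/4)^t\le4W.$$

While $\eta_i\ge16W$, an unused star center has $\eta_iq\ge(1-1/e)\,16W>10W$. So `MERIT` goes on to buy at least $\lfloor h/64\rfloor$ star centers. Its expected cost is $\Omega(h)=\Omega(\sqrt\eta)$. ∎

### 8.7 Proof of Proposition 5.2

All edges have probability $1$. For large $N$, take six disjoint out-stars with centers $v_1,\dots,v_6$ and sizes $N^5,N^5,N^4,N^3,N^2,N$. Let $\eta$ be their total size. Add $\eta^2$ isolated nodes, and a node $z$ with edges to $v_1$ and $v_2$. Set

$$c(v_1)=\frac5N,\qquad c(v_2)=\frac{50}N,\qquad c(z)=\frac{51}N,\qquad c(v_3)=\dots=c(v_6)=\frac1N,$$

and let every other node cost $1$. The batch $T=\{z,v_3,\dots,v_6\}$ reaches the target at cost $55/N=c(\{v_1,v_2\})$.

We show that, with probability $1-o(1)$, round $1$ seeds $\{v_1,v_2\}$ and each round $i=2,\dots,5$ seeds $v_{i+1}$ and an isolated node of cost $1$. Suppose the earlier rounds did so. Call the stars whose centers are due in round $i$ *current*.

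The current stars contain $(1+o(1))\eta_i$ nodes. The later stars and $z$ contain $O(\eta_i/N)$ nodes, so with probability $1-o(1)$ none of these is a root in the first $\sqrt N$ samples.

A sample has a root in a current star with probability $1-1/e+o(1)$. In round $1$, it has a root in the star of $v_1$ with probability $1-e^{-1/2}+o(1)$. Pool sizes start at $\Omega(\ln N)$ and double. By the Chernoff bounds, with probability $1-o(1)$ the corresponding frequencies are within $0.01$ of these values in every trial.

Consider a trial with $\theta\le\sqrt N$. In round $1$, greedy first takes $v_1$. It then takes $v_2$, which has the same marginal coverage as $z$ and is cheaper. In a later round it first takes $v_{i+1}$. Some samples remain uncovered, and they consist only of isolated nodes of cost $1$, so one of those is taken next.

In either case $\Lambda(S)\ge0.6\,\theta$. Since $a_1,a_2=O(\ln N)$ and $\hat\epsilon\to1/2$, test (2) passes once $\theta$ exceeds a constant multiple of $\ln N$. The pool therefore stays below $\sqrt N$, and the round ends as claimed. Rounds $2$ to $5$ cost at least $1$ each. ∎
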